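\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\sbar}{\bar\sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\softmax}{softmax}

\title{Compressing Deep Transformers for Time Series:\\ A Sharp Flow-of-ranks Law, Optimal Width, and Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-series embeddings have low rank, and a single attention layer acting on them is known to be compressible. Every nonlinear layer can raise the rank, so it has been unclear whether a deep Transformer inherits this property. We prove that it does and determine the rate. For smooth activations, the hidden states produced by all inputs of all lengths lie in one ellipsoid. After division by the gain of the network, the spectrum of this ellipsoid is weakly majorized by that of the embedding. As a consequence, a Transformer whose embedding has effective rank $k$ can be projected to width $O(k/\varepsilon^2)$ with uniform error $\varepsilon$, without data or retraining. The constant is a product of layerwise norm and curvature bounds, and it has no other dependence on width, depth, number of heads, or context length. The error rate is optimal for every embedding spectrum, even against arbitrary continuous encoders. Smoothness is essential: with ReLU activations and scalar inputs, storing the forecasts of a three-sublayer model can require $2^{\Omega(1/\sqrt{\varepsilon})}$ bits. For any Lipschitz activation, however, a Gaussian sketch still reduces the head dimension and the state carried between layers to $O(k/\varepsilon^2)$.
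\end{abstract}

\section{Introduction}

Time series foundation models \cite{chronos,timesfm} borrow their width from language models, although each of their tokens encodes only a few numbers. Yu et al.\ \cite{yu} found that much of this capacity can be removed, and they proposed an explanation in two steps. First, an attention layer is compressible when all of its inputs lie near one low-dimensional subspace, as embedded time series do. Second, the rank of the representation rises only gradually with depth, which they call the \emph{flow-of-ranks}.

The existing theorems for these two steps do not combine into a statement about a deep model. The first needs a subspace that is shared by all inputs. The second follows one input matrix through one attention layer, lets the rank grow by a factor of about $h+1$ for $h$ heads, and does not include the feed-forward blocks. There is also a real obstacle. A deep hidden state is a nonlinear function of the whole context, which has $kL$ degrees of freedom for $L$ patches of size $k$. The compression theorem of \cite{wwz} for deep analytic networks gives a width that is exponential in the input dimension.

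This leaves the central question open: \emph{does a low-rank embedding make the entire Transformer compressible, and to what width?} We answer it in the worst case over weights and inputs. No weight matrix is assumed to have low rank or a decaying spectrum. Related work is discussed in Appendix~\ref{app:related}. Our contributions are the following.

\begin{enumerate}
\item \textbf{A sharp flow-of-ranks law.} We enclose all hidden states in an explicit ellipsoid. A layer can flatten the normalized spectrum of this ellipsoid, but it cannot increase any of its partial sums beyond those of the embedding. This gives the error of the best $r$-dimensional representation at any depth, and we match it within a factor of $4$ for every embedding spectrum. (See Section~\ref{sec:flow}.)

\item \textbf{End-to-end compression.} One projection, computed from the weights, reduces the residual stream, every head, and every feed-forward block to width $O(k/\varepsilon^2)$. The guarantee holds for all contexts at once. (See Section~\ref{sec:narrow}.)

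\item \textbf{The role of smoothness.} For ReLU models we show that both the linear rank and the description length can be exponential in a power of $1/\varepsilon$. We then show that attention and the residual stream still compress at the rate $k/\varepsilon^2$, so that only the hidden layers of the feed-forward blocks need to stay wide. (See Section~\ref{sec:relu}.)
\end{enumerate}

All proofs are in the appendices.

\section{Embeddings, Transformers, and Their Gains}\label{sec:setup}

Vector norms are Euclidean and matrix norms are spectral. For a sequence $U=(u_1,\dots,u_L)$ in $\R^d$ we write $|U|=\max_t\|u_t\|$. For $S\succeq0$ we write $\El(S)=\{S^{1/2}v:\|v\|\le1\}$.

\textbf{The embedding.} Let $\V\subset\R^d$ be the set of embedded tokens, including any additive positional encoding. Fix $\Sigma_0\succeq0$ with $\V\subset\El(\Sigma_0)$. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be its eigenvalues, padded with zeros, and choose units so that $\sigma_1=1$. Define
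\[
k=\tr\Sigma_0,\qquad \sbar_r=\Big(\frac{\sigma_1^2+\dots+\sigma_r^2}{r}\Big)^{1/2}\le\sqrt{\frac kr}.
\]
We call $k$ the effective rank. If the tokens lie in the unit ball of a subspace, we can take $\Sigma_0$ to be its projector, and $k$ is its dimension. In particular, $k$ is the patch size when a patch-embedding network is counted as part of the model. For a finite vocabulary with embedding matrix $\Xi$, we can take $\Sigma_0=\Xi\Xi^\top$, and the $\sigma_j$ are then the relative singular values of $\Xi$.

\textbf{The model.} A Transformer maps $U^0\in\V^L$, for any $L$, through $D$ residual sublayers
\[
U^\ell=U^{\ell-1}+F_\ell(U^{\ell-1}),\qquad 1\le\ell\le D.
\]
All parameters below may depend on $\ell$. Each sublayer first normalizes its tokens by $y_t=N(u_t)=\nu(\|u_t\|)\,u_t$, where $0\le\nu\le1$, the map $N$ is $1$-Lipschitz, and $\|N(u)\|\le R$. This covers RMSNorm, $N(u)=u/\sqrt{1+\|u\|^2/R^2}$, with its scale absorbed into the following weights. It also covers unnormalized models: take $\nu(\rho)=\min(1,R/\rho)$ with $R$ so large that clipping never occurs.

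An \emph{attention sublayer} with $h$ heads is
\[
F(U)_t=\sum_{i=1}^hV_i\sum_{s=1}^Lp^i_{ts}\,y_s,\qquad (p^i_{ts})_s=\softmax\big((y_t^\top A_iy_s+b^i_{ts})_s\big).
\]
Here $V_i=W_O^{(i)}W_V^{(i)}$ and $A_i=W_Q^{(i)\top}W_K^{(i)}/\sqrt{d_h}$. The position biases $b^i_{ts}\in[-\infty,\infty)$ are arbitrary, with at least one finite entry in each row. They include causal masks and relative position biases.

A \emph{feed-forward sublayer} with $m$ neurons is
\[
F(U)_t=c+W_2\,\omega(W_1y_t),\qquad \omega(z)=(\omega_1(z_1),\dots,\omega_m(z_m)),\quad z_j\in\R^q,
\]
where $q=1$ for plain units and $q=2$ for gated units. By absorbing biases and rescaling $W_2$, we assume that $\omega_j(0)=0$ and that $\omega_j$ is $1$-Lipschitz on the ball of radius $R\|W_1\|$. We call the sublayer \emph{smooth}, with curvature $\kappa$, if there are vectors $\alpha_j$ with $\|\alpha_j\|\le1$ such that on this ball
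\begin{equation}\label{eq:smooth}
|\omega_j(z)-\langle\alpha_j,z\rangle|\le\kappa\|z\|^2 .
\end{equation}
GELU, SiLU, tanh, and their gated versions are smooth. Bias-free ReLU is not. A Transformer is smooth if all of its feed-forward sublayers are.

\textbf{Gains.} Each sublayer has a gain $a$ and a sensitivity $g\ge a$:
\begin{align*}
\text{attention:}\quad& a=\textstyle\sum_i\|V_i\|, && g=\textstyle\sum_i\|V_i\|\,(1+2R^2\|A_i\|),\\
\text{feed-forward:}\quad& a=g=\|c\|+\|W_1\|\|W_2\|+\mu, && \mu=\sqrt q\,\kappa R\,\|W_1\|^2\|W_2\|.
\end{align*}
Any residual multiplier, such as $1/D$ or $1/\sqrt D$, is included in $V_i$, $W_2$, and $c$. We set
\[
\Lambda_\ell=\prod_{j\le\ell}(1+a_j),\qquad\Lambda=\Lambda_D,\qquad\Gamma=\prod_{j\le D}(1+g_j)\ge\Lambda .
\]
Deleting the terms $\mu$ gives constants $\Lambda_*$ and $\Gamma_*$, which are defined for nonsmooth models as well.

\section{Flow-of-ranks: A Law for Every Depth}\label{sec:flow}

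Rank is hard to propagate through a network, because one nonlinearity can make it full. We propagate an enclosing ellipsoid instead (see Appendix~\ref{app:flow} for the proof).

\begin{thm}\label{thm:flow}
For every smooth Transformer, there are positive semidefinite matrices $S_0=\Sigma_0,S_1,\dots,S_D$ for which the following statements hold.
\begin{enumerate}
\item \textbf{(One ellipsoid contains all hidden states.)} The ellipsoids $\Lambda_\ell\El(S_\ell)$ increase with $\ell$, and $u^\ell_t\in\Lambda_\ell\El(S_\ell)$ for every length $L$, input $U^0\in\V^L$, and position $t$.
\item \textbf{(The embedding majorizes every layer.)} For all $\ell$ and $r$, the largest eigenvalues of $S_\ell$ satisfy
\[
\lambda_1(S_\ell)+\dots+\lambda_r(S_\ell)\le\sigma_1^2+\dots+\sigma_r^2 .
\]
\item \textbf{(Hidden states stay near a fixed subspace.)} Let $P$ project onto $r$ leading eigenvectors of $S_\ell$. For every input, position, and $j\le\ell$,
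\begin{equation}\label{eq:law}
\|u^j_t-Pu^j_t\|\le\Lambda_\ell\,\sbar_r\le\Lambda_\ell\sqrt{k/r}.
\end{equation}
\end{enumerate}
\end{thm}

The matrices are explicit. For example, an attention sublayer acts by
\[
S_\ell=\frac1{1+a_\ell}\Big(S_{\ell-1}+\sum_i\frac{V_iS_{\ell-1}V_i^\top}{\|V_i\|}\Big).
\]
This is an average of rotated and contracted copies of $S_{\ell-1}$. Averaging can flatten the spectrum, which is how the numerical rank rises. The trace never exceeds $k$, which limits how far it can rise. Queries, keys, and positions do not enter the recursion, so Theorem~\ref{thm:flow} also holds for rotary encodings and for arbitrarily sharp attention.

The bound involves the root mean square $\sbar_r$ of the \emph{leading} singular values, whereas the one-layer compression bound of \cite{yu} involves $\sigma_{r+1}$. The next theorem shows that $\sbar_r$ is the correct quantity for a representation of dimension $r$, even if the representation is nonlinear. Define the \emph{bottleneck error} of a Transformer by
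\[
\beta_r=\sup_L\ \inf_{\mathsf E,\mathsf D}\ \sup_{U^0\in\V^L}\big\|u^D_L-\mathsf D(\mathsf E(U^0))\big\|,
\]
where $\mathsf E:\V^L\to\R^r$ is any continuous map and $\mathsf D:\R^r\to\R^d$ is any map. Every continuous model whose last token has $r$ coordinates incurs at least this error, whatever its depth or architecture. Theorem~\ref{thm:flow} gives $\beta_r\le\Lambda\sbar_r$.

\begin{thm}\label{thm:lower}
Fix any $\Sigma_0$, let $\V=\El(\Sigma_0)$, and let $2r\le d$. In each case below there is a causal, attention-only Transformer with $D$ sublayers, $h$ heads per sublayer, and $\Gamma=\Lambda$ that has the stated properties.
\begin{enumerate}
\item \textbf{(Unit heads.)} For any $h,D$ with $(h+1)^D\ge2r$: all $\|V_i\|=1$, and $\beta_r\ge\frac14\Lambda\sbar_r$.
\item \textbf{(Bounded total gain.)} For any $h,D$ with $hD\ge2r$: all $a_\ell=1/D$, and $\beta_r\ge\frac14\sbar_r$.
\item \textbf{(Arbitrary gains.)} For $h=2r$ and any prescribed $a_1,\dots,a_D\ge0$: $\beta_r\ge\frac12(\Lambda-1)\sbar_r$.
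\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}. The condition in the first case is mild: for $h=12$, three attention layers cover every $r\le1098$. The hard model is also natural for time series, since it sums past tokens after rotating each according to its phase in a cycle of length $2r$. Together, the two theorems determine how much width each depth needs.

\begin{cor}\label{cor:schedule}
Let $\V$ be the unit ball of a $k$-dimensional subspace, fix the gains, and let $0<\varepsilon<(\Lambda_\ell-1)/2$. Let $r_\ell$ be the least dimension such that, in every smooth Transformer with these gains, all states at depth $\ell$ lie within $\varepsilon$ of a subspace of that dimension. Then
\[
\frac{k(\Lambda_\ell-1)^2}{4\varepsilon^2}\le r_\ell\le\Big\lceil\frac{k\Lambda_\ell^2}{\varepsilon^2}\Big\rceil .
\]
\end{cor}

Thus depth and heads affect the worst-case flow-of-ranks through the gain. Constant gains give exponential growth. Gains $a_\ell\le\alpha/D$ give $r_\ell\le\lceil ke^{2\alpha}/\varepsilon^2\rceil$ at every depth. Gains $a_\ell\le\alpha/\ell$ with $\alpha\ge1$ give $r_\ell\le\lceil k(1+\ell)^{2\alpha}/\varepsilon^2\rceil$, which has the power-law form of the rank schedule used in the experiments of \cite{yu}.

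\section{From Low-rank Inputs to a Narrow Transformer}\label{sec:narrow}

The last ellipsoid contains all earlier ones, so a single subspace serves the whole model. The same computation identifies the neurons that matter: the proof of Theorem~\ref{thm:flow} assigns each neuron a score $\Delta_{jj}$, given in \eqref{eq:score}, that bounds the range of its preactivation. This leads to the following procedure.
\begin{enumerate}
\item Compute $S_1,\dots,S_D$. Let the columns of $Q\in\R^{d\times r}$ be $r$ leading orthonormal eigenvectors of $S_D$.
\item In each feed-forward sublayer, keep the $r$ neurons with the largest scores. Replace every other $\omega_j$ by its linear part $\langle\alpha_j,\cdot\rangle$.
\item Replace $A_i,V_i,W_1,W_2,c$ by $Q^\top A_iQ,\ Q^\top V_iQ,\ W_1Q,\ Q^\top W_2,\ Q^\top c$. Merge the linearized neurons of each sublayer into one $r\times r$ matrix.
\end{enumerate}
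The result has residual width $r$ and the same depth, heads, normalization, and position biases as the original. Each feed-forward sublayer has at most $r$ nonlinear neurons and $r$ linear ones.

\begin{thm}\label{thm:slice}
Apply this procedure to a smooth Transformer with any $r\le d$. Let $Z^D$ be the output of the narrow model on $Z^0=Q^\top U^0$. Then
\[
\sup_{L\ge1}\ \sup_{U^0\in\V^L}\big|U^D-QZ^D\big|\le\Gamma\Lambda\,\sbar_r .
\]
In particular, width $r=\lceil\Gamma^2\Lambda^2k/\varepsilon^2\rceil$ suffices for error $\varepsilon$.
\end{thm}

The proof is in Appendix~\ref{app:slice}. The sublayers of the narrow model have $O(Dhr^2)$ weights, however large $d$ and $m$ were. The procedure needs a few matrix operations per head and per feed-forward block, and one eigendecomposition. Any forecast that is a Lipschitz function of an output token inherits the bound. By the second case of Theorem~\ref{thm:lower}, the rate $\sbar_r$ cannot be improved even among models with $\Gamma\le e$, and so the width $k/\varepsilon^2$ is optimal in both $k$ and $\varepsilon$.

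\section{Beyond Smoothness: What Can Still Be Compressed?}\label{sec:relu}

Smoothness may look like a technical convenience. In fact, both Theorem~\ref{thm:flow} and Theorem~\ref{thm:slice} fail exponentially without it, already for scalar time series (see Appendix~\ref{app:relu} for the proof).

\begin{thm}\label{thm:relu}
Let $n\ge2$ be even, and let $f:\{\pm1\}^n\to\{0,1\}$ satisfy $f(-x)=f(x)$. There is a Transformer with $k=1$, one attention sublayer, two ReLU sublayers, and $\Gamma_*\le8$ for which the following hold on the series $x\in\{\pm1\}^n$.
\begin{enumerate}
\item \textbf{(The rank is exponential.)} Every subspace of dimension at most $2^{n-2}$ is at distance at least $1/(26n^2)$ from some output token.
\item \textbf{(The forecast is incompressible.)} A fixed coordinate of the last output token equals $f(x)/(36n^2)$. Hence any scheme that stores each of these models in $b$ bits and recovers this coordinate with error below $1/(72n^2)$ needs $b\ge2^{n-1}$.
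\end{enumerate}
\end{thm}

Since $\mathrm{GELU}(\lambda z)/\lambda$ converges uniformly to ReLU as $\lambda\to\infty$, the dependence on $\kappa$ cannot be removed from Theorems~\ref{thm:flow} and~\ref{thm:slice}. This matters for models whose tokens have norm $\sqrt d$, because rescaling them to unit norm multiplies $\kappa$ by $\sqrt d$.

We therefore want a result that does not involve curvature. The ellipsoid is replaced by the Gaussian width $w(K)=\E\sup_{u\in K}\langle\zeta,u\rangle$, where $\zeta\sim\mathcal N(0,I)$. Set
\[
w_0=\max\{1,\,w(\V\cup\{0\})\}\le\min\big\{\sqrt k,\ \sqrt{2\log(1+\#\V)}\big\}.
\]

\begin{thm}\label{thm:sketch}
There is a universal constant $C$ such that the following hold for every Transformer, smooth or not, with at most $h$ heads per sublayer. Let $r\ge1$ and $\varepsilon_r=C\,\Gamma_*\Lambda_*w_0/\sqrt r$.
\begin{enumerate}
\item \textbf{(Queries and keys compress obliviously.)} Let $G\in\R^{r\times d}$ have independent $\mathcal N(0,1/r)$ entries. Replace every $A_i$ by $A_iG^\top G$, which has rank at most $r$. The new output $\tilde U^D$ satisfies
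\[
\E\ \sup_{L\ge1}\ \sup_{U^0\in\V^L}|\tilde U^D-U^D|\le\varepsilon_r .
\]
\item \textbf{(The residual stream compresses nonlinearly.)} There is a ReLU Transformer with head dimension $r$ and residual width $(2h+2)r$ that reproduces $U^D$ within $\varepsilon_r$ for all inputs of all lengths. It has the same number of attention sublayers and heads and the same position biases. Its input map is linear and its read-out is a token-wise ReLU network. Only $r$ coordinates carry state from one attention sublayer to the next.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:sketch}. The state dimension is again $O(k/\varepsilon^2)$, which is optimal by Theorem~\ref{thm:lower}. The second statement does not bound the size of the new feed-forward blocks, and Theorem~\ref{thm:relu} shows that their description can be exponentially long.

Theorem~\ref{thm:sketch} also separates the effects of data modality. A vocabulary of orthonormal vectors, an idealization of text, is far from every low-dimensional subspace. Its Gaussian width is nevertheless only of order $\sqrt{\log\#\V}$. Under bounded sensitivity, low-rank queries and keys therefore suffice for any moderate vocabulary. The specific advantage of a low-rank embedding is \emph{linear} compression of the values and the residual stream. This agrees with the incompressibility result of \cite{yu}, which concerns the value matrix.

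\section{Conclusion}

A low-rank embedding makes an entire smooth Transformer compressible. The flow-of-ranks obeys a majorization law, the worst-case error in dimension $r$ is of order $\Lambda\sbar_r$, and one projection gives a model of width $O(k/\varepsilon^2)$. Without smoothness, the same rate holds for attention and the carried state but not for the size of the model.

These results have limits. The constants grow exponentially with the sum of the layer norms. Corollary~\ref{cor:schedule} shows that such growth is unavoidable in the worst case, but the bounds may be loose or vacuous for a trained model, and we do not know whether the extra factor $\Gamma$ in Theorem~\ref{thm:slice} is needed in full. Theorem~\ref{thm:lower} concerns output tokens rather than a single scalar forecast, and it needs at least $2r$ attention paths. Finally, we do not explain why training selects low-rank weights.

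\appendix

\section{Related Work}\label{app:related}

\subsection{Rank in Transformers}

The closest work is \cite{yu}, which poses the problem, introduces the flow-of-ranks, and proves the one-layer results described in the introduction. Wies et al.\ \cite{wies} show that the embedding rank limits the separation rank of a simplified self-attention network. The expansion into attention paths that we use in Theorem~\ref{thm:lower} appears in the study of rank collapse \cite{dong}. Counting such paths also gives lower bounds on the embedding dimension in \cite{lah}.

\subsection{Compression of Deep Networks}

Projecting the residual stream onto a subspace, using the compatibility of RMSNorm with orthogonal maps, is the idea of SliceGPT \cite{slicegpt}, which chooses its subspaces from calibration data. Earlier guarantees are stated in terms of noise stability \cite{arora}, the spectra of activation covariances \cite{suzuki}, or the loss under a data distribution \cite{elcheairi}. We derive the low-rank structure of the activations from the embedding, and our error bounds are uniform over inputs.

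Wang, Wang, and Ziyin \cite{wwz} compress a fixed analytic MLP uniformly to width $O((\log(1/\varepsilon))^{d_{\rm in}})$, with constants that depend on that network. Their rate is better as $\varepsilon\to0$ at a fixed input dimension. Ours is linear in the token rank, independent of the context length, and uniform over a norm-bounded class. Asymptotic decay of widths under general holomorphic maps is studied in \cite{cohen,lizhang}.

\subsection{Tools}

Outer ellipsoids for Minkowski sums are standard in control \cite{kv}. The Borsuk--Ulam approach to continuous encoders is that of \cite{dhm}, and the nonlinear widths of the cube go back to \cite{stesin}. Vardi, Shamir, and Srebro \cite{vss} found a contrast between smooth activations and ReLU for sample complexity under spectral norm bounds. The last layer in Theorem~\ref{thm:relu} uses their observation that rectifying a sign matrix greatly increases its norm. Gaussian width has been tracked through random networks in \cite{giryes}. Random projections of attention appear in \cite{linformer,shirzad}, with guarantees for a given input, whereas Theorem~\ref{thm:sketch} covers all inputs with one sketch.

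\section{Proof of Theorem~\ref{thm:flow}}\label{app:flow}

Attention forms convex combinations, which never leave an ellipsoid. A smooth activation is linear up to a quadratic remainder. We bound one factor of this remainder coordinatewise and the other in norm, which places the remainder in a diagonal ellipsoid.

Let $\Sc$ be the set of positive semidefinite matrices $S$, of any size, such that $\sum_{j\le r}\lambda_j(S)\le\sum_{j\le r}\sigma_j^2$ for all $r$.

\begin{lem}\label{lem:calc}
\begin{enumerate}
\item[(a)] $\Sc$ is closed under convex combinations, under $S\mapsto WSW^\top$ for $\|W\|\le1$, and under $S\mapsto\diag(S)$. It contains $vv^\top$ whenever $\|v\|\le1$.
\item[(b)] $W\El(S)=\El(WSW^\top)$. If $\theta_i\ge0$ and $\theta=\sum_i\theta_i>0$, then $\sum_i\theta_i\El(S_i)\subset\theta\,\El(\sum_i\theta_iS_i/\theta)$.
\item[(c)] If $S\in\Sc$, then $\lambda_{r+1}(S)\le\sbar_r^2$.
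\end{enumerate}
\end{lem}

\begin{proof}
By Ky Fan's principle \cite{bhatia}, $\sum_{j\le r}\lambda_j(S)$ is the maximum of $\tr(PS)$ over orthogonal projectors $P$ of rank at most $r$. It is therefore convex in $S$ and at least the sum of any $r$ diagonal entries. Also, $\lambda_j(WSW^\top)\le\|W\|^2\lambda_j(S)$ and $\sigma_1=1$. This proves (a). The support function of $\El(S)$ is $v\mapsto\sqrt{v^\top Sv}$, so (b) follows from concavity of the square root. For (c), $\lambda_{r+1}(S)$ is at most the average of the first $r$ eigenvalues.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
We use induction on $\ell$, starting from $S_0=\Sigma_0\in\Sc$. Write $S=S_{\ell-1}\in\Sc$ and $\rho=\Lambda_{\ell-1}\ge1$, and let all tokens of $U$ lie in $\rho\El(S)$. Since $0\le\nu\le1$, the normalized tokens $y_t$ also lie in $\rho\El(S)$. We construct $S'\in\Sc$, independent of $U$, such that
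\begin{equation}\label{eq:branch}
F_\ell(U)_t\in a_\ell\,\rho\,\El(S').
\end{equation}
Terms with zero weight are omitted below. If $a_\ell=0$, then $F_\ell=0$ and we take $S'=S$.

\textbf{Attention.} Each average $\sum_sp^i_{ts}y_s$ lies in $\rho\El(S)$. The output of head $i$ thus lies in $\rho\|V_i\|\,\El(V_iSV_i^\top/\|V_i\|^2)$. By Lemma~\ref{lem:calc}, \eqref{eq:branch} holds with
\[
S'=\frac1{a_\ell}\sum_i\frac{V_iSV_i^\top}{\|V_i\|}\in\Sc .
\]

\textbf{Feed-forward.} For $1\le i\le q$, let $W^{(i)}\in\R^{m\times d}$ consist of the rows of $W_1$ that feed the $i$th input of each neuron. Then $\|W^{(i)}\|\le\|W_1\|$. By Lemma~\ref{lem:calc}(a),
\begin{equation}\label{eq:score}
\Delta=\frac1{q\|W_1\|^2}\sum_{i=1}^q\diag\big(W^{(i)}SW^{(i)\top}\big)\in\Sc .
\end{equation}
Let $z=W_1y_t$. Since $y_t\in\rho\El(S)$, every row $v^\top$ of $W_1$ satisfies $\langle v,y_t\rangle^2\le\rho^2v^\top Sv$. Hence $\|z_j\|\le\rho\sqrt q\,\|W_1\|\sqrt{\Delta_{jj}}$. By \eqref{eq:smooth}, the remainder $\eta_j=\omega_j(z_j)-\langle\alpha_j,z_j\rangle$ satisfies
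\[
|\eta_j|\le\kappa\rho\sqrt q\,\|W_1\|\sqrt{\Delta_{jj}}\;\|z_j\| .
\]
Since $\sum_j\|z_j\|^2\le R^2\|W_1\|^2$, we obtain
\begin{equation}\label{eq:rem}
\eta=\Delta^{1/2}v\quad\text{for some $v$ with}\quad\|W_2\|\,\|v\|\le\mu\rho .
\end{equation}
Let $J$ be the block-diagonal matrix with blocks $\alpha_j^\top$. Put $M=W_2JW_1$ and $\lambda=\|W_1\|\|W_2\|\ge\|M\|$. Then $F_\ell(U)_t=c+My_t+W_2\eta$, and the three terms lie in
\[
\rho\|c\|\,\El\Big(\frac{cc^\top}{\|c\|^2}\Big),\qquad\rho\lambda\,\El\Big(\frac{MSM^\top}{\lambda^2}\Big),\qquad\rho\mu\,\El\Big(\frac{W_2\Delta W_2^\top}{\|W_2\|^2}\Big),
\]
respectively. All three matrices belong to $\Sc$, and $\|c\|+\lambda+\mu=a_\ell$. So \eqref{eq:branch} holds with
\[
S'=\frac1{a_\ell}\Big(\frac{cc^\top}{\|c\|}+\frac{MSM^\top}\lambda+\mu\frac{W_2\Delta W_2^\top}{\|W_2\|^2}\Big)\in\Sc .
\]

\textbf{The residual connection.} Set $S_\ell=(S+a_\ell S')/(1+a_\ell)\in\Sc$. By Lemma~\ref{lem:calc}(b),
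\[
\rho\El(S)+a_\ell\rho\El(S')\subset\Lambda_\ell\El(S_\ell).
\]
The left side contains $\rho\El(S)$ and every $u^\ell_t$, which proves the first two statements. Every point of $\Lambda_\ell\El(S_\ell)$ is within $\Lambda_\ell\sqrt{\lambda_{r+1}(S_\ell)}$ of the range of $P$. Lemma~\ref{lem:calc}(c) now gives the third.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:schedule}}\label{app:lower}

We let different attention paths read different tokens and shift their coordinates cyclically. The possible outputs then contain a cube of dimension $2r$, which no continuous code of dimension $r$ can resolve.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The model.} Let $n=2r$ and $L=(h+1)^D$. Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $\Sigma_0$ for $\sigma_1^2,\dots,\sigma_n^2$. In this proof, coordinate indices are read modulo $n$. Let $\Pi e_j=e_{j+1}$, and let $\Pi$ vanish on the orthogonal complement of these vectors.

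Head $i$ of sublayer $\ell$ has $A_i=0$ and is masked to attend only to position $\max\{1,t-i(h+1)^{\ell-1}\}$. Its value matrix is $(a_\ell/h)\Pi^{\pi(\ell,i)}$, for positive integers $\pi(\ell,i)$ chosen below. The gain and the sensitivity both equal $a_\ell$. All tokens have norm at most $\Lambda$, so we use clipping at $R=\Lambda$, which is inactive.

Write each $\tau\in\{0,\dots,L-1\}$ in base $h+1$ with digits $i_1,\dots,i_D$, least significant first. Set
\[
c_\tau=\prod_{\ell:\,i_\ell\ne0}\frac{a_\ell}h,\qquad\pi(\tau)=\sum_{\ell:\,i_\ell\ne0}\pi(\ell,i_\ell).
\]
For inputs in the span of $e_1,\dots,e_n$, unrolling the sublayers gives
\[
u^D_L=\sum_{\tau=0}^{L-1}c_\tau\,\Pi^{\pi(\tau)}u^0_{L-\tau}.
\]
Let $\gamma$ be the smallest total weight $\sum_{\tau:\,\pi(\tau)\equiv j}c_\tau$ of a residue class $j$ modulo $n$. We claim that $\beta_r\ge\gamma r\sbar_r$.

\textbf{A cube of outputs.} Let $s=(\sigma_1^2+\dots+\sigma_n^2)^{1/2}\ge\sqrt r\,\sbar_r$. For $\xi\in[-1,1]^n$, define an input by
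\[
u^0_{L-\tau}=\sum_{j=1}^n\frac{\sigma_j^2}s\,\xi_{j+\pi(\tau)}\,e_j .
\]
These tokens lie in $\El(\Sigma_0)$ because $\sum_{j\le n}\sigma_j^2/s^2=1$. The output is linear in $\xi$, and
\[
\langle e_p,u^D_L\rangle=\xi_p\sum_\tau c_\tau\frac{\sigma^2_{p-\pi(\tau)}}s,\qquad\text{where}\qquad\sum_\tau c_\tau\frac{\sigma^2_{p-\pi(\tau)}}s\ge\gamma s .
\]

\textbf{Two inputs with the same code.} For a unit vector $\theta\in\R^{r+1}$, let $\phi_\theta(x)=\sum_{i=0}^r\theta_ix^i$. This polynomial has at most $r$ zeros, so the $r$th largest of $|\phi_\theta(1)|,\dots,|\phi_\theta(2r)|$ is positive. By compactness, it is at least some $\delta>0$ for all $\theta$. Let $\xi_p(\theta)$ be $\phi_\theta(p)/\delta$ clipped to $[-1,1]$. The map $\theta\mapsto\xi(\theta)$ is odd and continuous, and at least $r$ coordinates of $\xi(\theta)$ equal $\pm1$.

Let $\mathsf E$ be a continuous encoder. By the Borsuk--Ulam theorem, a continuous map from the unit sphere of $\R^{r+1}$ to $\R^r$ takes the same value at some antipodal pair. Hence, for some $\theta$, the inputs built from $\pm\xi(\theta)$ have the same code. Their outputs are opposite vectors of norm at least $\gamma s\sqrt r\ge\gamma r\sbar_r$. Any decoder errs by at least this much on one of them, which proves the claim.

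\textbf{The three cases.}
\begin{enumerate}
\item Take $a_\ell=h$ and $\pi(\ell,i)=i(h+1)^{\ell-1}$. Then $c_\tau=1$, $\pi(\tau)=\tau$, and $L=\Lambda\ge n$. So $\gamma\ge\lfloor\Lambda/n\rfloor\ge\Lambda/(4r)$.
\item Take $a_\ell=1/D$ and $\pi(\ell,i)=(\ell-1)h+i$. The paths with exactly one nonzero digit have weight $1/(hD)$ and shifts $1,\dots,hD$. So $\gamma\ge\lfloor hD/n\rfloor/(hD)\ge1/(4r)$.
\item Take $h=n$ and $\pi(\ell,i)=i$. The paths whose nonzero digits occupy a given nonempty set $I$ have total weight $\prod_{\ell\in I}a_\ell$, spread evenly over the residues. Summing over $I$ gives $\gamma\ge(\Lambda-1)/(2r)$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:schedule}]
The upper bound is \eqref{eq:law}. For the lower bound, suppose that dimension $r\ge1$ suffices, and apply the third case of Theorem~\ref{thm:lower} with $D=\ell$ and $d\ge\max(2r,k)$. Projecting the output is a continuous encoder, so $\varepsilon\ge\frac12(\Lambda_\ell-1)\min\{1,\sqrt{k/r}\}$. Since $\varepsilon<\frac12(\Lambda_\ell-1)$, the minimum equals $\sqrt{k/r}$, and the bound follows.
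\end{proof}

\section{Proof of Theorem~\ref{thm:slice}}\label{app:slice}

We compare the narrow model with the projection of the original trajectory. The skip connection then introduces no error, and each branch introduces an error proportional to its sensitivity.

\begin{lem}\label{lem:lip}
With respect to $|\cdot|$, an attention branch is $g$-Lipschitz and a feed-forward branch is $\|W_1\|\|W_2\|$-Lipschitz. Moreover, $\|\softmax(x)-\softmax(x')\|_1\le\|x-x'\|_\infty$.
\end{lem}

\begin{proof}
At a point with probabilities $p$, the derivative of softmax in direction $v$ has entries $p_s(v_s-\E_pv)$. Its $\ell^1$ norm is $\E_p|v-\E_pv|\le(\E_pv^2)^{1/2}\le\|v\|_\infty$, which proves the last claim. If $|U-U'|\le\delta$, then the normalized tokens differ by at most $\delta$ and the unmasked logits of head $i$ differ by at most $2R\|A_i\|\delta$. The two averages thus differ by at most $\delta+2R^2\|A_i\|\delta$. We multiply by $\|V_i\|$ and sum. The feed-forward claim follows by composing Lipschitz maps.
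\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slice}]
Let $P=QQ^\top$ and $\delta=\Lambda\sbar_r$. Theorem~\ref{thm:flow} gives $|U^\ell-PU^\ell|\le\delta$ for all $\ell$.

Let $\tilde F_\ell$ be the branch on $\R^d$ after the second step of the procedure. For attention, set $\tilde F_\ell=F_\ell$ and $\mu_\ell=0$. Linearized neurons are still $1$-Lipschitz, so $\tilde F_\ell$ is $(g_\ell-\mu_\ell)$-Lipschitz by Lemma~\ref{lem:lip}. Since $\Delta\in\Sc$ is diagonal, Lemma~\ref{lem:calc}(c) shows that every linearized neuron has $\Delta_{jj}\le\sbar_r^2$. By \eqref{eq:rem},
\[
|\tilde F_\ell(U^{\ell-1})-F_\ell(U^{\ell-1})|\le\mu_\ell\Lambda_{\ell-1}\sbar_r\le\mu_\ell\delta .
\]
The normalization is radial, so $N(Qz)=QN(z)$. Hence $\tilde U^\ell=QZ^\ell$ satisfies
\[
\tilde U^0=PU^0,\qquad\tilde U^\ell=\tilde U^{\ell-1}+P\tilde F_\ell(\tilde U^{\ell-1}).
\]
Let $\epsilon_\ell=|\tilde U^\ell-PU^\ell|$. Then $\epsilon_0=0$ and $|\tilde U^\ell-U^\ell|\le\epsilon_\ell+\delta$. Subtracting $PU^\ell=PU^{\ell-1}+PF_\ell(U^{\ell-1})$ gives
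\[
\epsilon_\ell\le\epsilon_{\ell-1}+(g_\ell-\mu_\ell)(\epsilon_{\ell-1}+\delta)+\mu_\ell\delta .
\]
Therefore $\epsilon_\ell+\delta\le(1+g_\ell)(\epsilon_{\ell-1}+\delta)$, and $|\tilde U^D-U^D|\le\Gamma\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:relu}}\label{app:relu}

ReLU is equally nonlinear at every scale, so exponentially many weakly excited neurons can act together. We use one such layer to turn a window of the series into an orthogonal code. This requires that no even Fourier coefficient of ReLU be too small. For $I\subset\{1,\dots,n\}$ and $v\in\{\pm1\}^n$, let $\chi_I(v)=\prod_{i\in I}v_i$.

\begin{lem}\label{lem:fourier}
Let $n$ be even, $M=2^{n-1}$, and $\varphi(v)=\max\{0,\sum_iv_i\}$. If $|I|$ is even, then $\hat\varphi(I)=\E_v[\varphi(v)\chi_I(v)]$ satisfies $|\hat\varphi(I)|\ge1/(18n\sqrt M)$.
\end{lem}

\begin{proof}
The linear part of $\max\{0,s\}=(s+|s|)/2$ contributes nothing for even $|I|$. For $I=\emptyset$ we get $\frac12\E|\sum_iv_i|\ge\frac12$. Now let $|I|=2j\ge2$. For integers $s$, Fej\'er's identity states that $|s|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos s\theta}{1-\cos\theta}\,d\theta$. By independence, $\E[\chi_I(v)\cos(\theta\sum_iv_i)]=(-1)^j\sin^{2j}\theta\cos^{n-2j}\theta$. Thus
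\[
|\hat\varphi(I)|=\frac1{4\pi}\int_{-\pi}^\pi\frac{\sin^{2j}\theta\,\cos^{n-2j}\theta}{1-\cos\theta}\,d\theta,
\]
and the integrand is nonnegative. Within distance $1/(2n)$ of $\pm\pi/4$ or $\pm3\pi/4$, both $\sin^2\theta$ and $\cos^2\theta$ are at least $(1-1/n)/2$. There the integrand is at least $2^{-n/2}(1-1/n)^{n/2}/2\ge2^{-n/2}/4$. These four intervals have total length $4/n$, so $|\hat\varphi(I)|\ge2^{-n/2}/(4\pi n)$. Finally, $4\sqrt2\,\pi<18$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
The residual stream has four orthogonal blocks, $\R\oplus\R^n\oplus\R^{2^n}\oplus\R$. The value $x_t$ is embedded in the first block, so $k=1$. Sublayer $\ell$ reads block $\ell$ and writes to block $\ell+1$. We use clipping at $R=8$, which is inactive. The vectors $\bar\chi_I=2^{-n/2}(\chi_I(v))_v$ form an orthonormal basis of $\R^{2^n}$.

\textbf{Sublayer 1.} There are $n$ heads with $A_i=0$. Head $i$ attends to position $\min(i,t)$ and writes its value, divided by $n$, to coordinate $i$ of the second block. The gain is $1$, and the last token receives $x/n$.

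\textbf{Sublayer 2.} Let $W_1$ have the rows $2^{-n/2}v^\top$ for $v\in\{\pm1\}^n$, so that $\|W_1\|=1$. After ReLU, neuron $v$ holds $2^{-n/2}\varphi(v\circ x)/n$, where $\circ$ is the entrywise product. The coefficient of this vector on $\bar\chi_I$ is $\hat\varphi(I)\chi_I(x)/n$. Define
\[
W_2\bar\chi_I=\frac{\bar\chi_I}{18n\sqrt M\,\hat\varphi(I)}\quad(|I|\text{ even}),\qquad W_2\bar\chi_I=0\quad(|I|\text{ odd}).
\]
Lemma~\ref{lem:fourier} gives $\|W_2\|\le1$. The third block receives
\[
\frac{\psi_x}{18n^2},\qquad\psi_x=\frac1{\sqrt M}\sum_{|I|\text{ even}}\chi_I(x)\bar\chi_I .
\]
We have $\langle\psi_x,\psi_{x'}\rangle=2^{-n}\big(\prod_i(1+x_ix_i')+\prod_i(1-x_ix'_i)\big)$. This equals $1$ if $x'=\pm x$ and $0$ otherwise. So the $\psi_x$ form $M$ orthonormal vectors, one for each pair $\{\pm x\}$.

\textbf{Sublayer 3.} Assign to each pair $\{\pm x\}$ a distinct set $I(x)$ of odd size. There are exactly $M$ such sets. Let $W_1\psi_x=f(x)\bar\chi_{I(x)}$, and let $W_1$ vanish on the orthogonal complement of the $\psi_x$. Let $W_2=\bar\chi_\emptyset^\top$. Both matrices have norm at most $1$. Exactly half of the entries of $\bar\chi_{I(x)}$ are positive, so the fourth block receives $f(x)/(36n^2)$. Altogether, $\Gamma_*\le2^3$.

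For the first statement, project the given subspace onto the third block. The mean squared distance of $M$ orthonormal vectors from a subspace of dimension at most $M/2$ is at least $1/2$. Some output token is therefore at distance at least $1/(18\sqrt2\,n^2)\ge1/(26n^2)$. For the second, a forecast with error below $1/(72n^2)$ determines $f$, and there are $2^M$ choices of $f$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sketch}}\label{app:sketch}

Gaussian width is unchanged by convex hulls and additive under Minkowski sums. It is therefore as well suited to attention as an ellipsoid is, and it also tolerates every Lipschitz map. We use two standard results for bounded sets $T\subset\R^d$.
\begin{itemize}
\item If $\phi$ is $\lambda$-Lipschitz, then $w(\phi(T))\le\lambda w(T)$. This follows from the Sudakov--Fernique inequality \cite[Thm.~7.2.11]{hdp}.
\item Let $\delta(T)=\sup_{x\in T}\big|\|Gx\|-\|x\|\big|$. If $0\in T$, then $\E\,\delta(T)\le C_0w(T)/\sqrt r$ for a universal $C_0$. This is the matrix deviation inequality \cite[Thm.~9.1.1]{hdp}.
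\end{itemize}
In this appendix, $a_\ell$, $g_\ell$, and $\Lambda_\ell$ are computed without the terms $\mu$.

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
\textbf{An invariant set.} Let $K_0$ be the closed convex hull of $\V\cup\{0\}$. For an attention sublayer, set
\[
K_\ell=K_{\ell-1}+\sum_iV_iK_{\ell-1}.
\]
For a feed-forward sublayer, let $\phi(u)=W_2\omega(W_1N(u))$, so that $\phi(0)=0$, and set
\[
K_\ell=K_{\ell-1}+\conv\{0,c\}+\conv\phi(K_{\ell-1}).
\]
These sets are compact, convex, increasing, and contain $0$. In particular, normalization maps each of them into itself. They have the following invariance property: if $u$ and all tokens of $U$ lie in $K_{\ell-1}$, then $u+F_\ell(U)_t\in K_\ell$. This remains true when the attention probabilities are replaced by any others. By induction, $w(K_\ell)\le\Lambda_\ell w_0$, where $w_0\ge1$ absorbs the term $\|c\|$. Put
\[
K=K_D,\qquad\delta_*=2C_0\Lambda_*w_0/\sqrt r .
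\]

\textbf{Sketching one sublayer.} Fix a head with $A=A_i\ne0$. Let $T=A^\top K/\|A\|-K$ and $\delta_i=\delta(T)$. Then $0\in T$ and $w(T)\le2w(K)$, so $\E\delta_i\le\delta_*$.

Let the tokens of $U$ lie in $K$, and put $x=A^\top y_t/\|A\|$ and $y=y_s$. The vectors $x$, $-y$, and $x-y$ lie in $T$ and have norms at most $R$, $R$, and $2R$. Each $v\in T$ satisfies $|\|Gv\|^2-\|v\|^2|\le\delta_i(2\|v\|+\delta_i)$. Polarization gives
\[
|\langle Gx,Gy\rangle-\langle x,y\rangle|\le4R\delta_i+\tfrac32\delta_i^2 .
\]
Replacing $A$ by $AG^\top G$ changes each logit by at most $\|A\|$ times this amount. By Lemma~\ref{lem:lip}, each row of probabilities changes in $\ell^1$ by at most
\[
4R\|A\|\delta_i+\min\{2,\tfrac32\|A\|\delta_i^2\}\le\big(4R\|A\|+\sqrt{3\|A\|}\big)\delta_i .
\]
Multiplying by $R\|V_i\|$ shows that the output of the head changes by at most $3\|V_i\|(1+2R^2\|A\|)\delta_i$. We sum over heads. The sketched branch $\tilde F_\ell$ then satisfies
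\begin{equation}\label{eq:sk}
|\tilde F_\ell(U)-F_\ell(U)|\le3g_\ell X_\ell
\end{equation}
for all $U$ with tokens in $K$, where $X_\ell\ge0$ depends only on $G$ and $\E X_\ell\le\delta_*$. For feed-forward sublayers, set $\tilde F_\ell=F_\ell$ and $X_\ell=0$.

We will use one elementary fact. If $\epsilon_0=0$ and $\epsilon_\ell\le(1+g_\ell)\epsilon_{\ell-1}+g_\ell Y_\ell$, then
\begin{equation}\label{eq:unroll}
\epsilon_D\le\sum_\ell\gamma_\ell Y_\ell,\qquad\gamma_\ell=g_\ell\prod_{j>\ell}(1+g_j),\qquad\sum_\ell\gamma_\ell=\Gamma_*-1 .
\end{equation}

\textbf{The first statement.} By invariance, the sketched trajectory stays in $K$. By Lemma~\ref{lem:lip} and \eqref{eq:sk}, its error $\epsilon_\ell=|\tilde U^\ell-U^\ell|$ satisfies \eqref{eq:unroll} with $Y_\ell=3X_\ell$. The resulting bound does not depend on the input and has expectation at most $3\Gamma_*\delta_*$.

\textbf{Decoding the sketch.} Let $X=\delta(K-K)$, so that $\E X\le\delta_*$. Choose $\theta>0$ with $\theta\|u\|\le\delta_*$ on $K$, and define
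\[
\mathsf D_\ell(z)=\operatorname*{argmin}_{x\in K_\ell}\ \|Gx-z\|^2+\theta^2\|x\|^2 .
\]
The minimizer over the compact convex set $K_\ell$ is unique, and hence continuous in $z$. For $u\in K_\ell$, comparison with $x=u$ gives $\|G(\mathsf D_\ell(Gu)-u)\|\le\delta_*$. Therefore
\begin{equation}\label{eq:dec}
\|\mathsf D_\ell(Gu)-u\|\le X+\delta_* .
\end{equation}
Applying the decoders token by token, define a new trajectory by
\[
\tilde U^0=U^0,\qquad\tilde U^\ell=\tilde U^{\ell-1}+\tilde F_\ell\big(\mathsf D_{\ell-1}(G\tilde U^{\ell-1})\big).
\]
By invariance, the tokens of $\tilde U^\ell$ lie in $K_\ell$. By Lemma~\ref{lem:lip}, \eqref{eq:sk}, and \eqref{eq:dec}, its error satisfies \eqref{eq:unroll} with $Y_\ell=3X_\ell+X+\delta_*$. Hence
\[
|\mathsf D_D(G\tilde U^D)-U^D|\le X+\delta_*+\sum_\ell\gamma_\ell(3X_\ell+X+\delta_*).
\]
The right side does not depend on the input and has expectation at most $5\Gamma_*\delta_*$. Fix a $G$ for which it is at most this value.

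\textbf{The second statement.} The $r$-dimensional states $Z^\ell=G\tilde U^\ell$ satisfy the closed recursion
\[
Z^0=GU^0,\qquad Z^\ell=Z^{\ell-1}+G\tilde F_\ell\big(\mathsf D_{\ell-1}(Z^{\ell-1})\big).
\]
For a feed-forward sublayer, this update is a continuous token-wise map. For an attention sublayer, let $y=N(\mathsf D_{\ell-1}(z))$. The update is attention with queries $GA_i^\top y$, a shared key $Gy$, and values $GV_iy$, all in $\R^r$. We add $2h+1$ registers of dimension $r$ to the stream and precede the attention by a continuous token-wise residual map that overwrites them with these vectors. The attention sublayer then has linear query, key, and value maps of rank $r$, and it adds its output to $z$.

It remains to replace the token-wise maps, including the read-out $\mathsf D_D$, by ReLU networks. There are finitely many sublayers. Each maps sequences with bounded tokens to sequences with bounded tokens and is uniformly continuous on them in $|\cdot|$. The bounds and the moduli of continuity do not depend on $L$: this follows from compactness for token-wise maps and from Lemma~\ref{lem:lip} for attention. ReLU networks with one hidden layer are uniformly dense in the continuous maps on any ball \cite{leshno}. We can therefore make all replacements while changing the output by at most $\delta_*$, uniformly over inputs and lengths. The total error is at most $6\Gamma_*\delta_*$, which proves the theorem with $C=12C_0$.
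\end{proof}

\end{document}
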